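\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\name}{\textsc{FairPUL}}
\newcommand{\R}{\mathcal{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}

\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}

\title{Fairness-aware Positive and Unlabeled Learning:\\ An Elementary Consistency Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A classifier learned from positive and unlabeled data has to be made fair without a single confirmed negative example. The \name\ method of Wu and He does this by post-processing. Their main theorem says that it is asymptotically fair and optimal under equalized odds and equal opportunity. We give a short, self-contained proof. One comparison shows that every rule the method could return is nearly optimal if it is nearly fair. This removes the intermediate estimator of earlier proofs and the need to control the selected multiplier. The statement requires two corrections, a sign and a sample split, and is false if either is omitted. We also show that the prescribed estimator of the label frequency meets the theorem's hypotheses only when the classes are separable. For other estimators and an atomless regression function, the same proof gives consistency under equal opportunity. Under equalized odds consistency can then fail, and a vanishing random perturbation of the score restores it.
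\end{abstract}

\section{Introduction}

Records used for automated decisions often confirm only one outcome. A file may show that a patient has a disease, while a file with no such entry proves nothing. Positive and unlabeled learning (PUL) builds classifiers from data of this kind. When the decisions affect people, one also wants the error rates to agree across social groups.

Wu and He~\cite{wu} proposed \name\ for this purpose. It plugs an estimated regression function into a family of threshold rules indexed by a Lagrange multiplier, and returns the rule with the smallest empirical unfairness. Their Theorem~1 states that the expected unfairness tends to zero and the expected risk tends to that of the best fair classifier. Their argument follows Chzhen et al.~\cite{chzhen}. It constructs a pseudo-estimator that knows the feature distribution and solves its own fairness equations. It then compares this estimator with the optimum and with the output, and appeals to empirical process theory.

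We argue in the other order. Fairness comes first: up to sampling error, the output is as fair as any member of the family. Optimality then follows from a deterministic inequality that holds for all multipliers at once. Our contributions are the following.
\begin{itemize}
\item We prove the theorem of~\cite{wu} for both fairness metrics (Theorem~\ref{thm:main}(a)), using only elementary probability and the intermediate value theorem. Two of the three conditions that~\cite{wu} places on the estimator are dropped. The proof includes the lower bound on the limiting risk, which is not argued in~\cite{wu} and not claimed in~\cite{chzhen}.
\item We make two corrections to the statement. A misprinted sign in the decision rule is reversed. Also, as in~\cite{chzhen}, the regression estimate is independent of the sample used to select the multiplier. Omitting either correction makes the theorem false.
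\item With the prescribed estimator of the label frequency, the hypotheses force separable classes. We therefore treat arbitrary estimators too, and prove the conclusion in every case in which it holds under our assumptions (Theorem~\ref{thm:main}(b,c)). It can fail under equalized odds, and Theorem~\ref{thm:rand} repairs this.
\end{itemize}

Section~\ref{sec:related} reviews earlier work and Section~\ref{sec:def} sets up the problem. Section~\ref{sec:method} gives the results, Section~\ref{sec:ex} gives counterexamples, and Section~\ref{sec:con} concludes. Appendices~\ref{app:sep}--\ref{app:main} contain the whole proof of Theorem~\ref{thm:main}.

\section{Related Work}\label{sec:related}

\subsection{Positive and Unlabeled Learning}

Elkan and Noto~\cite{elkan} showed that, when positives are labeled completely at random, the regression function is the labeling probability divided by a constant. \name\ uses their estimator of that constant. This estimator is known to rely on non-overlapping classes~\cite{jain,bekker}. Lemma~\ref{lem:sep} is a version of that observation for an arbitrary base model.

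\subsection{Fairness in Classification}

Hardt et al.~\cite{hardt} introduced both metrics. They observed that one threshold per group need not suffice for equalized odds; see also~\cite{small}. Our first counterexample is an instance of this. The closest earlier proof is that of Chzhen et al.~\cite[Theorem~4.5]{chzhen}, which treats equal opportunity through the pseudo-estimator described above. Zeng et al.~\cite{zeng} characterize optimal fair rules by writing disparities as linear functionals, as we do.

Later guarantees concern other procedures. Chen et al.~\cite{chen} and Hou and Zhang~\cite{hou} calibrate on fully labeled data with a positive fairness tolerance. Xian and Zhao~\cite{xian} solve a linear program and break ties by random perturbation. Sharma et al.~\cite{sharma} estimate the optimal trade-off from soft labels. The randomization in Theorem~\ref{thm:rand} is borrowed from~\cite{xian} and from the smoothed rules of~\cite{alab}.

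Our tools are classical. The optimality of a feasible Lagrangian minimizer is the argument of Neyman and Pearson and of Everett~\cite{everett}. The comparison in Lemma~\ref{lem:opt} adapts the usual way of bounding multipliers under Slater's condition (see~\cite{nedic}). Lemma~\ref{lem:unif} repeats the textbook proof of the Glivenko--Cantelli theorem. What we add is the observation that these suffice for \name, with a mixing weight chosen so that the multiplier cancels.

\section{Problem Definition}\label{sec:def}

Let $Z=(X,S)\in\mathbb{R}^d\times\{0,1\}$ consist of features and a sensitive attribute. Let $Y\in\{0,1\}$ be the unobserved class, and let $L\in\{0,1\}$ indicate whether the example is labeled. A classifier is a measurable map $g$ from $\mathbb{R}^d\times\{0,1\}$ to $\{0,1\}$. Its risk is $\R(g)=\PP(g(Z)\ne Y)$.

\begin{definition}[Unfairness]
Let $\mathcal{Y}=\{0,1\}$ for equalized odds (EO) and $\mathcal{Y}=\{1\}$ for equal opportunity (EOP), and let $k$ be the size of $\mathcal{Y}$. Define $D(g)\in\mathbb{R}^k$ by
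\[
D_y(g)=\PP(g=1\mid Y=y,S=1)-\PP(g=1\mid Y=y,S=0),\qquad y\in\mathcal{Y}.
\]
The unfairness of $g$ is $\Delta(g)=|D(g)|/k$, where $|\cdot|$ is the $\ell_1$ norm. We call $g$ fair if $D(g)=0$, and write $g^*$ for a fair classifier of least risk.
\end{definition}

The definition presupposes that $\pi_{ys}=\PP(Y=y,S=s)>0$ for $y\in\mathcal{Y}$ and $s\in\{0,1\}$.

Pooling the $n_L$ labeled and $n_U$ unlabeled examples gives an i.i.d.\ sample $Z_1,\dots,Z_N$ with $N=n_L+n_U$. We write $P_Nh$ for the sample mean of $h$, and $Ph$ for its mean at a fresh $Z$ with all data held fixed. Expectation over the data is $\E$. Limits are taken as $N\to\infty$, and limits of random quantities are in probability.

Put $p=\PP(Y=1\mid Z)$, $p_1=p$, $p_0=1-p$, and
\[
u=2p-1,\qquad w=\big((2S-1)\,p_y/\pi_{yS}\big)_{y\in\mathcal{Y}}.
\]
Conditioning on $Z$ gives
\begin{equation}\label{eq:lin}
\R(g)=Pp-P(gu),\qquad D(g)=P(gw),\qquad Pw=0.
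\end{equation}
These formulas also define $\R$ and $D$ for $[0,1]$-valued functions, that is, for randomized classifiers.

\section{Analysis of the \name\ Framework}\label{sec:method}

\subsection{Labeling Mechanism in PUL}

\begin{assumption}[Selected completely at random]\label{as:scar}
There is a constant $c>0$ with $\PP(L=1\mid Z,Y)=cY$.
\end{assumption}

Thus $f=\PP(L=1\mid Z)$ equals $cp$. \name\ estimates $p$ by $\hat p=\hat f/\hat c$, where the base model $\hat f$ takes values in $[0,1]$. We do not assume $\hat p\le1$. The choice of $\hat c$ in~\cite{wu} is
\begin{equation}\label{eq:chat}
\hat c=\frac{1}{\#V_L}\sum_{z\in V_L}\hat f(z),
\end{equation}
where $V_L$ is the labeled part of a held-out i.i.d.\ validation sample.

\begin{lemma}\label{lem:sep}
Under Assumption~\ref{as:scar}, if $\hat c$ is given by~\eqref{eq:chat} and $P|\hat p-p|\to0$, then $p\in\{0,1\}$ almost surely.
\end{lemma}

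The proof is in Appendix~\ref{app:sep}.

\subsection{Optimal Fair Classifier in PUL}

For $\lambda\in\mathbb{R}^k$ let
\[
\phi_\lambda=u-\lambda\cdot w,\qquad g_\lambda=\one\{\phi_\lambda\ge0\}.
\]
The rule $g_\lambda$ maximizes $g\phi_\lambda$ pointwise, so by~\eqref{eq:lin} it minimizes $\R(g)+\lambda\cdot D(g)$. Call $\lambda^*$ a \emph{fair multiplier} if $D(g_{\lambda^*})=0$ and $\phi_{\lambda^*}\ne0$ almost surely.

\begin{assumption}\label{as:cont}
$\PP(p=t)=0$ for every $t\in(0,1)$.
\end{assumption}

\begin{lemma}\label{lem:mult}
A fair multiplier exists if $p\in\{0,1\}$ almost surely. Under EOP, one also exists if Assumption~\ref{as:cont} holds and $\PP(p=1)=0$. For any fair multiplier $\lambda^*$ and any classifier $g$,
\[
\R(g)\ge\R(g^*)-|\lambda^*|\,|D(g)|.
\]
\end{lemma}

The proof is in Appendix~\ref{app:mult}.

\subsection{\name\ for Fairness-aware PUL}

Let $\hat\pi_{ys}=P_N(\hat p_y\one\{S=s\})$. Define $\hat u$, $\hat w$ and $\hat\phi_\lambda$ by substituting $\hat p,\hat\pi$ for $p,\pi$. \name\ returns $\hat g=\hat g_{\hat\lambda}$, where
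\begin{equation}\label{eq:alg}
\hat g_\lambda=\one\{\hat\phi_\lambda\ge0\},\qquad \hat D(g)=P_N(g\hat w),\qquad
\hat\lambda\in\operatorname*{arg\,min}_{\lambda\in\mathbb{R}^k}|\hat D(\hat g_\lambda)|.
\end{equation}
Here $|\hat D|/k$ is the empirical unfairness of~\cite{wu}. The objective takes finitely many values, and any measurable choice of minimizer is allowed. If a denominator vanishes, the output is arbitrary. Under Assumption~\ref{as:cons} below, this event has probability tending to zero.

\medskip\noindent\textbf{Remark.}
The multipliers $(\lambda_1,\lambda_2)$ of~\cite{wu} are our $(\lambda_1,-\lambda_0)$, with $\lambda_2=0$ under EOP. In that notation,
\[
\hat\phi_\lambda(X,1)=\hat p\,(1-\lambda_1/\hat\pi_{11})-(1-\hat p)(1-\lambda_2/\hat\pi_{01}).
\]
The rule for $S=1$ is printed in~\cite{wu} with a plus between the two terms, although the Lagrangian there gives a minus. With the plus and $\hat p=p\in\{0,1\}$, every EOP rule would accept all negatives in group~1, whereas $\R(g^*)=0$.

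\subsection{Consistency of \name}

\begin{assumption}\label{as:cons}
$P|\hat p-p|\to0$, and $\hat p$ is independent of $Z_1,\dots,Z_N$.
\end{assumption}

The convergence follows from the first part of Assumption~3 in~\cite{wu}. We do not need its other two parts, which bound the mean of $\hat p$ from below and make its distribution continuous. Independence is assumed in~\cite{chzhen} but omitted in~\cite{wu}. Section~\ref{sec:reuse} shows that it cannot simply be dropped.

Define
\[
\eps=(P+P_N)\big(|\hat u-u|+|\hat w-w|\big).
\]
The main step is the following deterministic inequality.

\begin{lemma}[Nearly fair implies nearly optimal]\label{lem:opt}
Under Assumption~\ref{as:cont} there is $\kappa>0$, depending only on the distribution and the metric, such that for every $\lambda\in\mathbb{R}^k$,
\[
\R(\hat g_\lambda)\le\R(g^*)+\eps+\frac{|D(\hat g_\lambda)|+\eps}{\kappa}.
\]
\end{lemma}

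\begin{proof}[Proof Sketch]
Compare the Lagrangian at $\hat g_\lambda$ with its value at $(1-t)g^*+t\one\{\lambda\cdot w<0\}$. Mixing costs at most $t$ in risk and gains at least $t\kappa|\lambda|$ in the penalty. Choose $t$ so that the terms containing $\lambda$ cancel. Appendix~\ref{app:opt} has the computation.
\end{proof}

Let $\mathcal{H}$ be the set of classifiers $\one\{\hat p\in I_S\}$, where $I_0$ and $I_1$ are half-lines. These may be open or closed and may point either way, and we include $\emptyset$ and $\mathbb{R}$. Every $\hat g_\lambda$ lies in $\mathcal{H}$, because $\hat\phi_\lambda$ is affine in $\hat p$ on each group.

\begin{lemma}\label{lem:unif}
Under Assumption~\ref{as:cons}, $\eps\to0$ and $\eta:=\sup_{g\in\mathcal{H}}|\hat D(g)-D(g)|\to0$.
\end{lemma}

The proof is in Appendix~\ref{app:unif}.

\begin{theorem}[Asymptotic properties]\label{thm:main}
Under Assumptions~\ref{as:scar}--\ref{as:cons},
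\begin{equation}\label{eq:goal}
\lim\E[\Delta(\hat g)]=0\qquad\text{and}\qquad\lim\E[\R(\hat g)]=\R(g^*)
\end{equation}
in each of the following cases.
\begin{itemize}
\item[(a)] The metric is EO or EOP, and $\hat c$ is given by~\eqref{eq:chat}.
\item[(b)] The metric is EOP, $\hat c$ is arbitrary, and $\PP(p=1)=0$.
\item[(c)] The metric is EO or EOP, $\hat c$ is arbitrary, and $D(\hat g_{\lambda_N})\to0$ for some multipliers $\lambda_N$. These may depend on both the data and the distribution.
\end{itemize}
The condition in (c) holds whenever a fair multiplier exists, and it is necessary for~\eqref{eq:goal}.
\end{theorem}

\begin{proof}[Proof Sketch]
The choice of $\hat\lambda$ gives $|D(\hat g)|\le|D(\hat g_\lambda)|+2\eta$ for every $\lambda$. At a fair multiplier the right side tends to zero. Lemmas~\ref{lem:mult} and~\ref{lem:opt} then bound the risk from both sides. See Appendix~\ref{app:main}.
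\end{proof}

\noindent\textbf{Remark.}
Part (a) is Theorem~1 of~\cite{wu} with the two corrections above. Both~\cite{wu} and~\cite{chzhen} describe Assumption~\ref{as:cont} informally as saying that $p$ has no atoms at all. On that reading case (a) is empty by Lemma~\ref{lem:sep}, and $\hat c$ must be estimated differently. Part (b) then settles EOP, and with $c=\hat c=1$ it gives the theorem of~\cite{chzhen}. Their restriction to $\lambda\in[-2,2]$ is harmless, since our $\lambda^*$ lies in $[-1,1]$.

\medskip
Under EO, the condition in (c) can fail when $p$ has no atoms (Section~\ref{sec:eo}). A small change to the method removes the need for it.

\begin{theorem}[Randomized \name]\label{thm:rand}
Let $0<\tau=\tau_N\to0$, and let $\psi$ be the distribution function of the uniform law on $[-\tau,\tau]$. Replace $\hat g_\lambda$ in~\eqref{eq:alg} by the randomized classifier $\psi(\hat\phi_\lambda)$. If Assumption~\ref{as:cons} holds and $p$ has no atoms, then the minimum is attained and~\eqref{eq:goal} holds under both metrics.
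\end{theorem}

The proof is in Appendix~\ref{app:rand}.

\section{Examples}\label{sec:ex}

We answer three questions about the hypotheses, all in the negative.
\begin{itemize}
\item \textbf{Q1}: Does Theorem~\ref{thm:main}(b) extend to EO?
\item \textbf{Q2}: Can the condition $\PP(p=1)=0$ be dropped from it?
\item \textbf{Q3}: Can independence be dropped from Theorem~\ref{thm:main}(a)?
\end{itemize}
Throughout, $X$ is uniform on $[0,1]$ and independent of $S$. In each example $\hat p=p$ almost everywhere, and the three numbered assumptions of~\cite{wu} hold.

\subsection{Equalized Odds with Overlapping Classes (Q1)}\label{sec:eo}

Let $\PP(S=1)=1/2$, $p(x,1)=x$, $p(x,0)=1/4+x/2$, and $\hat p=p$. For a classifier $g$, let $\alpha_s$ be its acceptance rate in group $s$. Its true and false positive rates there sum to $2\alpha_s$, and their difference is
\[
J_s=(1+s)\int_0^1(2x-1)\,g(x,s)\,dx.
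\]
Hence $\R(g)=1/2-(J_0+J_1)/4$, $|\alpha_1-\alpha_0|\le\Delta(g)$ and $|J_1-J_0|\le2\Delta(g)$.

Accepting $[1/2,1]$ in group~0 and $[3/8,7/8]$ in group~1 gives $\alpha_s=1/2$ and $J_s=1/4$ in both groups. This rule is fair, so $\R(g^*)\le3/8$.

Every $g\in\mathcal{H}$, however, has $|J_s|=(1+s)\alpha_s(1-\alpha_s)$. Since $\alpha(1-\alpha)$ is $1$-Lipschitz on $[0,1]$,
\[
2|J_0|-2\Delta(g)\le|J_1|\le|J_0|+2\Delta(g).
\]
Thus $|J_0|\le4\Delta(g)$ and $|J_1|\le6\Delta(g)$, which gives $\R(g)\ge1/2-\tfrac52\Delta(g)$. The two limits in~\eqref{eq:goal} cannot both hold. The example also shows that $g^*$ need not have the form $g_\lambda$ claimed in~\cite{wu}.

\subsection{Effect of an Atom at One (Q2)}

Take EOP with $\PP(S=1)=1/2$, $p(x,1)=\one\{x\ge1/2\}$, $p(x,0)=x$, and $\hat p=p$. In group~1 the true positive rate of $\hat g_\lambda$ is $\one\{\lambda\le\hat\pi_{11}\}$. In group~0 it is nondecreasing in $\lambda$. At $\lambda=\hat\pi_{11}$ the threshold in group~0 tends to $1/3$, so the rate there tends to $8/9$. Hence $\inf_\lambda\Delta(\hat g_\lambda)\to1/9$.

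\subsection{Effect of Reusing the Sample (Q3)}\label{sec:reuse}

Take EOP with $\PP(S=1)=1/4$ and $Y=\one\{X\ge1/2\}$. Let $\hat f=cp$ away from $Z_1,\dots,Z_N$. At the sample points, let $\hat f=c$ in group~1 and $\hat f=c/4$ in group~0. Then~\eqref{eq:chat} gives $\hat c=c$ almost surely. If $\nu_s$ is the sample proportion of group $s$, then
\[
\hat D(\hat g_\lambda)=\one\{\lambda\le\nu_1\}-\one\{\lambda\ge\nu_0/2\}.
\]
With probability tending to one $\nu_1<\nu_0/2$, which forces $\nu_1<\hat\lambda<\nu_0/2$. On fresh data $\hat g$ then rejects the positives of group~1 and accepts those of group~0. So $\E[\Delta(\hat g)]\to1$. Appendix~\ref{app:reuse} gives a condition under which reuse is safe.

\section{Conclusion}\label{sec:con}

The consistency of \name\ rests on two facts. Empirical unfairness is uniformly accurate over threshold rules, and a nearly fair plug-in Lagrangian rule is nearly optimal. The method is therefore consistent exactly when its family contains an asymptotically fair rule. This is so in the corrected setting of Wu and He. For an atomless regression function it is so under EOP, and under EO it can be arranged by randomizing near the threshold.

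\appendix

\section{Proof of Lemma~\ref{lem:sep}}\label{app:sep}

\begin{proof}
Let $\mu=P(\hat fp)/Pp$ be the mean of $\hat f$ over the positive class. Let $W=\hat c/\mu$, with $W=0$ if this is undefined. By Assumption~\ref{as:scar}, the points of $V_L$ are drawn from the positive class, independently of $\hat f$. Hence $\E W\le1$. On the other hand,
\[
W=\frac{Pp}{P(\hat pp)}\to\frac{Pp}{P(p^2)}.
\]
Fatou's lemma gives $Pp\le P(p^2)$, so $p(1-p)=0$ almost surely.
\end{proof}

\section{Proof of Lemma~\ref{lem:mult}}\label{app:mult}

\begin{proof}
If $p\in\{0,1\}$, take $\lambda^*=0$. Then $\phi_0=\pm1$ and $g_0=Y$ almost surely.

In the EOP case, $\phi_\lambda=p\,(2-(2S-1)\lambda/\pi_{1S})-1$. In each group this vanishes for at most one value of $p$, and that value is not $0$. So for every $\lambda$ we have $\phi_\lambda\ne0$ almost surely, and $\lambda\mapsto D(g_\lambda)$ is continuous by dominated convergence. Since $\pi_{1s}<1$, the rule $g_1$ rejects all of group~1 and $g_{-1}$ rejects all of group~0. Thus $D(g_1)\le0\le D(g_{-1})$, and there is a zero in $[-1,1]$.

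Finally, $g_{\lambda^*}$ is fair and minimizes the Lagrangian, so $\R(g)+\lambda^*\cdot D(g)\ge\R(g_{\lambda^*})\ge\R(g^*)$.
\end{proof}

\section{Proof of Lemma~\ref{lem:opt}}\label{app:opt}

\begin{proof}
Let $\kappa=\frac12\min_{|v|=1}P|v\cdot w|$. Under EOP, $\kappa=1$. Under EO, $v\cdot w$ is a nonzero affine function of $p$ on group~1. If it vanished almost surely, $p$ would equal the constant $\PP(Y=1\mid S=1)\in(0,1)$ on that group, contradicting Assumption~\ref{as:cont}. So $\kappa>0$.

Put $g=\hat g_\lambda$ and $t=(|D(g)|+\eps)/\kappa$. The claim is trivial if $t>1$. Otherwise let
\[
h=(1-t)\,g^*+t\,\one\{\lambda\cdot w<0\}.
\]
Then $\R(h)\le\R(g^*)+t$. Since $D(g^*)=0$ and $Pw=0$,
\[
\lambda\cdot D(h)=-\tfrac t2\,P|\lambda\cdot w|\le-t\kappa|\lambda|.
\]
As $0\le h\le1$, we have $(g-h)\hat\phi_\lambda\ge0$ pointwise. Integrate this, using~\eqref{eq:lin} and $P|\hat\phi_\lambda-\phi_\lambda|\le(1+|\lambda|)\eps$:
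\begin{align*}
\R(g)&\le\R(h)+\lambda\cdot D(h)-\lambda\cdot D(g)+(1+|\lambda|)\eps\\
&\le\R(g^*)+t+\eps+|\lambda|\big(|D(g)|+\eps-t\kappa\big).
\end{align*}
The last bracket is zero.
\end{proof}

\section{Proof of Lemma~\ref{lem:unif}}\label{app:unif}

\begin{proof}
Given $\hat p$, the mean of $P_N|\hat p-p|$ is $P|\hat p-p|$. So $P_N|\hat p-p|\to0$ by Markov's inequality, and then $\hat\pi_{ys}\to\pi_{ys}>0$ by the law of large numbers. It follows that $\eps\to0$, because
\[
|\hat u-u|=2|\hat p-p|,\qquad
|\hat w_y-w_y|\le\frac{|\hat p-p|}{|\hat\pi_{yS}|}+\Big|\frac1{\hat\pi_{yS}}-\frac1{\pi_{yS}}\Big|.
\]

Next, let $T$ and $b$ be fixed real functions of $Z$ with $0\le b\le1$. For every integer $m\ge2$,
\begin{equation}\label{eq:gc}
\E\sup_{\text{half-lines }I}\big|(P_N-P)(b\,\one\{T\in I\})\big|\le\frac2m+\frac{2m}{\sqrt N}.
\end{equation}
To see this, let $q_j$ be a $j/m$-quantile of $T$ for $0<j<m$. Consider the $2m$ sets $\emptyset$, $\mathbb{R}$, $(-\infty,q_j)$ and $(-\infty,q_j]$. Every lower half-line $I$ satisfies $I'\subseteq I\subseteq I''$ for two of these sets, possibly equal, with $\PP(T\in I''\setminus I')\le1/m$. By monotonicity, the deviation at $I$ is at most $1/m$ plus the largest of the $2m$ deviations. Each of those has mean at most $1/(2\sqrt N)$, since a $[0,1]$-valued variable has variance at most $1/4$. Passing to complements at most doubles the bound, which proves~\eqref{eq:gc}.

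Now let $g=\one\{\hat p\in I_S\}\in\mathcal{H}$ and $b_{ys}=p_y\one\{S=s\}$. Then
\[
|\hat D(g)-D(g)|\le P_N|\hat w-w|+|(P_N-P)(gw)|
\le\eps+\sum_{y,s}\frac{\big|(P_N-P)(b_{ys}\one\{\hat p\in I_s\})\big|}{\pi_{ys}}.
\]
Apply~\eqref{eq:gc} conditionally on $\hat p$, with $T=\hat p$ and $m=\lceil N^{1/4}\rceil$. This gives $\eta\to0$.
\end{proof}

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

\begin{proof}[Proof of (a) and (b)]
By the choice of $\hat\lambda$, for every $\lambda$,
\begin{equation}\label{eq:erm}
|D(\hat g)|\le|\hat D(\hat g)|+\eta\le|\hat D(\hat g_\lambda)|+\eta\le|D(\hat g_\lambda)|+2\eta.
\end{equation}
Lemmas~\ref{lem:sep} and~\ref{lem:mult} supply a fair multiplier $\lambda^*$. The rules $\hat g_{\lambda^*}$ and $g_{\lambda^*}$ can differ only where $|\phi_{\lambda^*}|\le|\hat\phi_{\lambda^*}-\phi_{\lambda^*}|$. So for every $t>0$,
\[
P|\hat g_{\lambda^*}-g_{\lambda^*}|\le\PP(|\phi_{\lambda^*}|\le t)+(1+|\lambda^*|)\,\eps/t.
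\]
Let $N\to\infty$ using Lemma~\ref{lem:unif}, and then let $t\to0$. Since $w$ is bounded, $D(\hat g_{\lambda^*})\to D(g_{\lambda^*})=0$. Thus any fair multiplier satisfies the condition in (c), and~\eqref{eq:erm} gives $D(\hat g)\to0$. By Lemmas~\ref{lem:mult} and~\ref{lem:opt},
\[
-|\lambda^*|\,|D(\hat g)|\le\R(\hat g)-\R(g^*)\le\eps+\frac{|D(\hat g)|+\eps}{\kappa},
\]
so $\R(\hat g)\to\R(g^*)$. Both $\Delta$ and $\R$ lie in $[0,1]$, so their expectations converge too.
\end{proof}

Part (c) and Theorem~\ref{thm:rand}, which go beyond~\cite{wu}, use Lyapunov's theorem~\cite{halmos}: \emph{the range of a finite, countably additive measure with values in $\mathbb{R}^n$ is compact, and it is convex if the measure is nonatomic.} Apply it to $A\mapsto P(\one_A\,(-u,w))$. By~\eqref{eq:lin}, the set
\[
K=\{(\R(g),D(g)):g\text{ a classifier}\}
\]
is compact, and it is convex if $Z$ has no atoms. Compactness shows that $g^*$ exists and that
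\begin{equation}\label{eq:lsc}
\lim_{\delta\downarrow0}\ \min\{r:(r,v)\in K,\ |v|\le\delta\}=\R(g^*).
\end{equation}

\begin{proof}[Proof of (c)]
Taking $\lambda=\lambda_N$ in~\eqref{eq:erm} gives $D(\hat g)\to0$. Lemma~\ref{lem:opt} bounds the risk from above and~\eqref{eq:lsc} bounds it from below, so~\eqref{eq:goal} follows as before. For necessity, take $\lambda_N=\hat\lambda$.
\end{proof}

\section{Proof of Theorem~\ref{thm:rand}}\label{app:rand}

\begin{proof}
Let $\Psi(x)=\int_{-\infty}^x\psi$, so that $\Psi$ is continuously differentiable and $\Psi(x)\ge\max(x,0)$. The functions $v=\lambda\cdot\hat w$, restricted to the sample, form a finite-dimensional space. They satisfy $P_Nv=0$, so
\[
P_N\Psi(\hat u-v)\ge\tfrac12P_N|v|-P_N|\hat u|.
\]
Hence $\lambda\mapsto P_N\Psi(\hat\phi_\lambda)$ attains its minimum. Its gradient $-\hat D(\psi(\hat\phi_\lambda))$ vanishes there, so every output $\hat g$ has $\hat D(\hat g)=0$.

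The output is the average over $\xi\in[-\tau,\tau]$ of the rules $\one\{\hat\phi_{\hat\lambda}\ge\xi\}\in\mathcal{H}$. Therefore $|D(\hat g)|\le\eta\to0$.

For $0\le h\le1$ we have $(\hat g-h)\hat\phi_{\hat\lambda}\ge-\tau$, so the proof of Lemma~\ref{lem:opt} gives the same upper bound plus $\tau$. Since $p$ has no atoms, neither does $Z$. Thus $K$ is compact and convex, and it contains the average $(\R(\hat g),D(\hat g))$. Now~\eqref{eq:lsc} gives the lower bound, and boundedness gives~\eqref{eq:goal}.
\end{proof}

\section{Auxiliary Result on Reusing the Sample}\label{app:reuse}

If $p$ has no atoms, then both theorems remain true when the independence in Assumption~\ref{as:cons} is replaced by $P_N|\hat p-p|\to0$.

\begin{proof}
Only Lemma~\ref{lem:unif} uses that independence, and $\eps\to0$ follows as before. For $g=\one\{\hat p\in I_S\}$ put $g'=\one\{p\in I_S\}$. For every $t>0$,
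\[
|g-g'|\le|\hat p-p|/t+\one\{p\text{ is within }t\text{ of an endpoint of }I_0\text{ or }I_1\}.
\]
The distribution function of $p$ is uniformly continuous. So the $P$-mean of the last indicator tends to zero with $t$, uniformly in $I_0,I_1$. By~\eqref{eq:gc} with $T=p$ and $b=1$, the difference between its $P_N$-mean and its $P$-mean tends to zero uniformly. Hence $\sup_{I_0,I_1}(P+P_N)|g-g'|\to0$. We may therefore replace $g$ by $g'$ in $(P_N-P)(gw)$ and apply~\eqref{eq:gc} with $T=p$, which gives $\eta\to0$.
\end{proof}

\end{document}
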